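\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\arabic*)}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\einf}{ess\,inf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Borell--Brascamp--Lieb inequality with an exceptional set:\\
optimal exponents for finitely many output functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Satomi's Borell--Brascamp--Lieb inequality concerns $m\ge2$ input functions $f_i$ and $m$ output functions $g_i$ on $\R^d$.
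For $-\infty\le p\le 1/d$, it bounds the essential infimum of the weighted $p$-mean $L$ of the ratios $g_i(\sum_j\lambda_jx_j)/f_i(x_i)$ by a weighted power mean $R$ of the ratios $\|g_i\|_1/\|f_i\|_1$.
We determine the order of the loss when the essential infimum is replaced by a small quantile.

Let $x_1,\dots,x_m$ be independent, with densities proportional to $f_1,\dots,f_m$.
We prove that
\[
 \PP(L<t)\ge c\Bigl(1-\frac Rt\Bigr)^{\kappa}\qquad(t>R),
\]
where $c>0$ depends only on $m,d,p$.
Here $\kappa=1+(m-1)(d+1)/2$, except at the endpoint $p=1/d$ in dimensions $d\ge2$, where $\kappa=1+(m-1)(d+2)/2$.
Explicit examples show that $\kappa$ is optimal for all $m,d,p$ and all weights.
The larger exponent at the endpoint does not occur for radially nonincreasing functions.
For $d=p=1$ we find the exact infimum of the probability for arbitrary prescribed masses.

With a common output function, this gives the optimal order $\delta^{1/\kappa}$ of the loss in the classical Borell--Brascamp--Lieb and Pr\'ekopa--Leindler inequalities when their hypothesis fails with a small probability $\delta$.
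\end{abstract}

\section{Introduction}

Functional inequalities of Brunn--Minkowski type turn a comparison between values of functions into a comparison between their integrals.
In the Borell--Brascamp--Lieb inequality \cite{Bor75,BL76b}, the comparison may fail on a null set without affecting the conclusion.
The same holds for Satomi's extension to finitely many output functions \cite{Sat26}, which is stated in terms of an essential infimum (Theorem~\ref{thm:Satomi}).

Satomi showed that neither the multiplicative constant nor the power in that inequality can be improved.
This paper concerns the remaining ingredient, the essential infimum.
We allow an exceptional set of positive measure and find the exact order of the resulting loss.
We begin with the notation needed for the statements.

\begin{definition}[Weighted power mean {\cite[Chapter II]{HLP52}}]
A \emph{weight} is a tuple $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers with sum $1$.
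For $r\in\R_{>0}^m$ and $p\in\R\setminus\{0\}$, put
\[
 M_p^\lambda(r)\coloneqq\Bigl(\sum_{i=1}^m\lambda_ir_i^p\Bigr)^{1/p}.
\]
For $p=0,-\infty,\infty$, let $M_p^\lambda(r)$ be $\prod_ir_i^{\lambda_i}$, $\min_ir_i$, $\max_ir_i$, respectively.
Each $M_p^\lambda$ is extended to $\R_{\ge0}^m$ by continuity.
\end{definition}

Throughout the paper, $m\ge2$ and $d\ge1$ are integers, $\lambda$ is a weight, and $-\infty\le p\le1/d$.
We write $s_+\coloneqq\max\{s,0\}$ and
\[
 z_\lambda(x)\coloneqq\sum_{i=1}^m\lambda_ix_i,\qquad Q_d(p)\coloneqq\frac{p}{1-dp},
\]
with $Q_d(-\infty)\coloneqq-1/d$ and $Q_d(1/d)\coloneqq\infty$.
A \emph{family} on $\R^d$ consists of integrable functions $f_1,\dots,f_m,g_1,\dots,g_m\colon\R^d\to\R_{\ge0}$ with $\|f_i\|_1>0$ for all $i$.
The $f_i$ are its inputs and the $g_i$ are its outputs.
On the set $S\coloneqq\prod_i\{f_i>0\}$ we define
\[
 L(x)\coloneqq M_p^\lambda\left(\frac{g_1(z_\lambda(x))}{f_1(x_1)},\dots,\frac{g_m(z_\lambda(x))}{f_m(x_m)}\right),
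\]
and we put
\[
 a_i\coloneqq\frac{\|g_i\|_1}{\|f_i\|_1},\qquad R\coloneqq M_{Q_d(p)}^\lambda(a_1,\dots,a_m).
\]

\begin{theorem}[Satomi {\cite[Theorem 1.3]{Sat26}}]\label{thm:Satomi}
Every family on $\R^d$ satisfies $\einf_{x\in S}L(x)\le R$.
\end{theorem}

In other words, the set $\{L<t\}$ has positive Lebesgue measure whenever $t>R$.
We measure its size by the probability measure
\[
 d\PP(x)\coloneqq\prod_{i=1}^m\frac{f_i(x_i)}{\|f_i\|_1}\,dx_i
\]
on $S$, and we denote the corresponding expectation by $\EE$.
This measure has the same null sets as Lebesgue measure on $S$.
It is the normalized Lebesgue measure when the inputs are indicator functions.
We define the exponent
\begin{equation}\label{eq:kappa}
 \kappa=\kappa(m,d,p)\coloneqq
 \begin{dcases}
  1+\frac{(m-1)(d+1)}2&\text{if $p<1/d$ or $d=1$},\\
  1+\frac{(m-1)(d+2)}2&\text{if $p=1/d$ and $d\ge2$}.
 \end{dcases}
\end{equation}
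The main theorem is the following lower bound.

\begin{theorem}\label{thm:main}
There is a constant $c=c(m,d,p)>0$ such that, for every weight $\lambda$, every family on $\R^d$, and every $t>0$,
\begin{equation}\label{eq:main}
 \PP(L<t)\ge\EE\Bigl(1-\frac Lt\Bigr)_+\ge c\Bigl(1-\frac Rt\Bigr)_+^{\kappa}.
\end{equation}
When $d=1$, one has $\kappa=m$ and one can take $c=1$.
\end{theorem}

No concavity, boundedness, or regularity is assumed, and $c$ does not depend on the weight.
Theorem~\ref{thm:main} contains Theorem~\ref{thm:Satomi}, and our proof uses neither that theorem nor the classical Borell--Brascamp--Lieb inequality.
The next result shows that $\kappa$ cannot be lowered for any choice of the parameters.

\begin{theorem}[Optimality of the exponent]\label{thm:optimal}
Fix $m,d,p,\lambda$.
There are $C,\eps_0>0$ such that, for every $0<\eps<\eps_0$, some family with $f_1=\dots=f_m$ and $g_1=\dots=g_m$ satisfies
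\[
 0<R\le1-\eps,\qquad \PP(L<1)\le C\eps^{\kappa}.
\]
\end{theorem}

In the first case of \eqref{eq:kappa}, the examples are indicator functions of balls.
In the second case, they are supported on unbounded convex regions that are close to a cone.
Radially nonincreasing functions cannot serve here, because they satisfy the probability bound with the smaller exponent even at $p=1/d$ (Proposition~\ref{prop:radial}).

At the endpoint in dimension one, the problem can be solved exactly.

\begin{theorem}\label{thm:exact}
Let $d=p=1$. Then every family satisfies
\begin{equation}\label{eq:exact}
 \PP(L<1)\ge\EE(1-L)_+\ge\prod_{i=1}^m(1-a_i)_+.
\end{equation}
For every weight and all prescribed $a_1,\dots,a_m\ge0$, the right-hand side is the infimum of $\PP(L<1)$ over the families with these mass ratios.
\end{theorem}

These results can be put in the form of Theorem~\ref{thm:Satomi}.
For $0\le\delta<1$, consider the quantile
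\[
 K_\delta\coloneqq\sup\{t\ge0\mid\PP(L<t)\le\delta\},
\]
so that $K_0$ is the essential infimum of $L$.
For fixed $m,d,p,\lambda$, let $C_\delta$ be the infimum of the constants $C$ for which every family satisfies $K_\delta\le CR$.
Theorem~\ref{thm:Satomi} and the equality examples of \cite[Section 6]{Sat26} give $C_0=1$.

\begin{corollary}\label{cor:quantile}
Fix $m,d,p,\lambda$.
\begin{enumerate}
\item There are $c_1,c_2>0$ such that $1+c_1\delta^{1/\kappa}\le C_\delta\le1+c_2\delta^{1/\kappa}$ for all sufficiently small $\delta>0$.
\item Suppose that $d=1$, and that $p=1$ or $\lambda=(1/2,1/2)$. Then $C_\delta=1/(1-\delta^{1/m})$ for all $0<\delta<1$.
\end{enumerate}
\end{corollary}

Outside the cases in (2), we determine the order of $C_\delta-1$ but not its exact value.

The proof of Theorem~\ref{thm:main} starts on the line.
There we construct curves in $\R^m$ along which the $i$th input, for $i\ge2$, is swept out at a rate prescribed by the $i$th output.
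Each curve must meet $\{L<t\}$ in a quantitative sense (Lemma~\ref{lem:curve}).
With $\eps=1-R/t$, we can translate the curve by about $\eps$ in each of $m-1$ directions, and this gives the one-dimensional theorem.
For $p<1$ we can also bend the curve by about $\sqrt\eps$, which gives a better estimate for the higher moments of $(1-L/t)_+$ (Lemma~\ref{lem:subcritical}).
In the induction on the dimension, each new coordinate then adds $(m-1)/2$ to the exponent.
The exception is the last coordinate when $p=1/d$, which adds $m-1$.

Section~\ref{sec:prelim} contains the preliminaries, and Section~\ref{sec:previous} compares the results with earlier work.
Sections~\ref{sec:one} and~\ref{sec:high} prove the lower bounds in dimension one and in higher dimensions.
Section~\ref{sec:examples} constructs the examples and proves Corollary~\ref{cor:quantile}.
Section~\ref{sec:radial} treats radial functions at the endpoint.

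\section{Power means and preliminary reductions}\label{sec:prelim}

Section~\ref{subsec:means} records the properties of $M_p^\lambda$ and $Q_d$ that we use.
Sections~\ref{subsec:approx} and~\ref{subsec:normal} reduce the one-dimensional estimates to continuous positive probability densities.

Dividing all outputs by $t$ divides both $L$ and $R$ by $t$, so it is enough to prove \eqref{eq:main} for $t=1$.
The first inequalities in \eqref{eq:main} and \eqref{eq:exact} hold because $L\ge0$.

\subsection{Power means and the power transform}\label{subsec:means}

\begin{fact}[{\cite[Chapter II]{HLP52}; see also \cite[Section 2]{Sat26}}]\label{fact:means}
The function $M_p^\lambda$ is continuous on $\R_{\ge0}^m$ and positively homogeneous of degree one.
It is nondecreasing in each variable and in $p$.
For $0<q<1$ and $r,r'\in\R_{\ge0}^m$, the H\"older inequality gives
\begin{equation}\label{eq:Holder}
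 M_q^\lambda(r_1r_1',\dots,r_mr_m')\le M_1^\lambda(r)\,M_{q/(1-q)}^\lambda(r').
\end{equation}
\end{fact}

We need one case of the composition formula in \cite[Section 2.2]{Sat26}.

\begin{lemma}\label{lem:compose}
Let $d\ge2$, $-\infty\le p\le1/d$, and $q\coloneqq Q_{d-1}(p)$.
Then $q\le1$, with equality exactly when $p=1/d$, and $Q_1(q)=Q_d(p)$.
\end{lemma}

\begin{proof}
For finite $p$, the assertions follow from $1-(d-1)p>0$ and
\[
 1-q=\frac{1-dp}{1-(d-1)p}.
\]
For $p=-\infty$, we have $q=-1/(d-1)$ and $Q_1(q)=-1/d$.
\end{proof}

\subsection{Approximation by continuous positive functions}\label{subsec:approx}

\begin{lemma}\label{lem:approx}
Let $k\ge1$.
For every family on $\R$, there is a sequence of families of continuous, everywhere positive functions along which $a_1,\dots,a_m$, $R$, and $\EE(1-L)_+^k$ converge to their values for the given family.
\end{lemma}

\begin{proof}
Convolve each function with a narrow Gaussian density and add a small multiple of a Gaussian.
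After passing to a subsequence, we obtain continuous positive functions $f_i^{(n)}\to f_i$ and $g_i^{(n)}\to g_i$, with convergence in $L^1$ and almost everywhere.
The mass ratios converge, and so does $R$ by Fact~\ref{fact:means}.

The preimage of a null set under $z_\lambda$ is null.
Hence the corresponding functions $L^{(n)}$ converge to $L$ almost everywhere on $S$.
The integrand $(1-L^{(n)}(x))_+^k\prod_if_i^{(n)}(x_i)$ is bounded by $\prod_if_i^{(n)}(x_i)$.
This bound converges to $\prod_if_i(x_i)$ in $L^1(\R^m)$ and almost everywhere; in particular, it tends to $0$ almost everywhere outside $S$.
The generalized dominated convergence theorem completes the proof.
\end{proof}

\subsection{Normalization of the masses}\label{subsec:normal}

The dilations in the next lemma are those that occur in the equality examples of \cite[Section 6.1]{Sat26}.
They change the weight, so it matters that our estimates are uniform in the weight.

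\begin{lemma}\label{lem:normal}
Let $d=1$ and $-\infty\le p<1$, and consider a family of continuous positive functions.
There are a weight $\lambda^*$ and a family of continuous positive probability densities $f_i^*,g_i^*$ with the following property.
If $L^*$ and $\PP^*$ are formed from $p,\lambda^*,f_i^*,g_i^*$, then the law of $L$ under $\PP$ is the law of $RL^*$ under $\PP^*$.
\end{lemma}

\begin{proof}
Put $Q\coloneqq Q_1(p)\in[-1,\infty)$ and $s_i\coloneqq(a_i/R)^Q$.
By the definition of $R$, the numbers $\lambda_i^*\coloneqq\lambda_is_i$ form a weight.
Define
\[
 f_i^*(y)\coloneqq\frac{s_if_i(s_iy)}{\|f_i\|_1},\qquad g_i^*\coloneqq\frac{g_i}{\|g_i\|_1}.
\]
The substitution $x_i=s_iy_i$ carries $\PP^*$ to $\PP$, and $z\coloneqq z_\lambda(x)=z_{\lambda^*}(y)$.
Moreover,
\[
 \frac{g_i(z)}{f_i(x_i)}=R\Bigl(\frac{a_i}R\Bigr)^{1+Q}\frac{g_i^*(z)}{f_i^*(y_i)}.
\]
This gives $L(x)=RL^*(y)$ in each case.
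For finite $p\ne0$, use $p(1+Q)=Q$.
For $p=0$, use $\lambda^*=\lambda$ and $\prod_i(a_i/R)^{\lambda_i}=1$.
For $p=-\infty$, use $1+Q=0$.
\end{proof}

\section{Relation to previous results}\label{sec:previous}

We first specialize the main theorem to a common output function.
We then compare it with the known results on restricted sums and on several output functions.

\subsection{Common outputs}

Let $g_1=\dots=g_m=g$ and $p=-\alpha$, where $-1/d\le\alpha\le\infty$.
As observed in \cite[Section 3.1]{Sat26}, the definition of the power means gives
\[
 L(x)=\frac{g(z_\lambda(x))}{M_\alpha^\lambda(f_1(x_1),\dots,f_m(x_m))},\qquad
 R=\frac{\|g\|_1}{M_{\alpha/(1+d\alpha)}^\lambda(\|f_1\|_1,\dots,\|f_m\|_1)},
\]
where $\alpha/(1+d\alpha)$ is understood as $-Q_d(-\alpha)$.
Theorems~\ref{thm:main} and~\ref{thm:optimal} therefore have the following consequence.

\begin{corollary}\label{cor:classical}
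Let $-1/d\le\alpha\le\infty$ and $\kappa=\kappa(m,d,-\alpha)$.
Suppose that a family with common output $g$ satisfies
\[
 M_\alpha^\lambda(f_1(x_1),\dots,f_m(x_m))\le g(z_\lambda(x))
\]
outside a subset of $S$ of $\PP$-measure at most $\delta$. Then
\[
 \|g\|_1\ge(1-C\delta^{1/\kappa})\,M_{\alpha/(1+d\alpha)}^\lambda(\|f_1\|_1,\dots,\|f_m\|_1),
\]
where $C=C(m,d,\alpha)$, and $C=1$ if $d=1$.
For no weight can $\delta^{1/\kappa}$ be replaced by a quantity of smaller order as $\delta\to0$.
\end{corollary}

For two input functions, the loss has order $\delta^{2/(d+3)}$ whenever $\alpha>-1/d$.
This includes the Pr\'ekopa--Leindler inequality, $\alpha=0$.
For $\alpha=-1/d$ and $d\ge2$, the order is $\delta^{2/(d+4)}$.

\subsection{Restricted Minkowski sums and the reverse Young inequality}

The closest earlier work is that of Szarek--Voiculescu \cite{SV96} and Barthe \cite{Bar99}.
For $\Theta\subset A\times B$, Szarek and Voiculescu consider the restricted sum $A+_\Theta B=\{x+y\mid(x,y)\in\Theta\}$.
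They prove
\[
 |A+_\Theta B|^{2/d}\ge|A|^{2/d}+|B|^{2/d}
\]
when $\Theta$ fills a sufficiently large proportion of $A\times B$.
Barthe proves a functional version of this inequality, of Pr\'ekopa--Leindler type.
The power $2/d$ is that of the entropy power inequality, whereas Corollary~\ref{cor:classical} describes how the Brunn--Minkowski bound is recovered as $\delta\to0$.

For sets, the method of \cite{SV96} already answers our question.
If $f_i=\chi_{A_i}$ and $g=\chi_B$, then the Brascamp--Lieb--Luttinger inequality \cite{BLL74} shows that, for given volumes, $\PP(z_\lambda(x)\notin B)$ is smallest for balls centered at the origin.
Thus the case of indicator functions with a common output is not new, and neither is the use of concentric balls as examples.
For functions, this reduction can fail even up to a constant factor (Section~\ref{sec:radial}).

For $p=0$ and a common output, the sharp reverse Young inequality \cite{BL76a} bounds the negative moments of $L$ from below.
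This does not directly bound $\PP(L<t)$, since $L$ may vanish on the exceptional set.
Stability theorems such as \cite{FHT25} address a different question: they keep the hypothesis and describe the functions for which the conclusion is almost an equality.
To our knowledge, Corollary~\ref{cor:classical} is new for general functions even when $\alpha=0$.

\subsection{Finitely many output functions}

Cordero-Erausquin and Maurey \cite{CM17} prove a Pr\'ekopa--Leindler inequality with several outputs, under a hypothesis imposed at every point.
For a common evaluation point, Theorem~\ref{thm:Satomi} covers all $p\le1/d$ and permits a null exceptional set.
Theorem~\ref{thm:main} keeps this range of powers and permits an exceptional set of positive measure.
In particular, it includes the range $1/(d+1)<p\le1/d$, where the reduction to a common output in \cite[Section 3.2]{Sat26} is unavailable.

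\section{Proof of the lower bounds in dimension one}\label{sec:one}

Throughout this section $d=1$.
Section~\ref{subsec:curve} establishes an integral inequality along a single curve.
In Section~\ref{subsec:translate} we translate the curve and obtain the one-dimensional case of Theorem~\ref{thm:main}.
Section~\ref{subsec:moments} contains the two moment estimates needed in higher dimensions.

\subsection{An integral inequality along a curve}\label{subsec:curve}

Let $f_1,\dots,f_m$ be continuous positive probability densities on $\R$.
Their distribution functions $F_i$ are $C^1$ diffeomorphisms from $\R$ onto $(0,1)$.
On $\R^m$ we use the coordinates
\[
 z=z_\lambda(x)\in\R,\qquad u_i=F_i(x_i)\in(0,1)\quad(i=2,\dots,m),
\]
in which
\begin{equation}\label{eq:coordinates}
 d\PP=\frac{f_1(x_1)}{\lambda_1}\,dz\,du_2\cdots du_m.
\end{equation}
Parametrization by distribution functions is a classical device; see Henstock--Macbeath \cite{HM53} and Barthe's proof of the reverse Young inequality \cite{Bar98}.
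Here we prescribe only $m-1$ coordinates of the curve, and the remaining one need not be monotone.

\begin{lemma}\label{lem:curve}
Let $h_1,\dots,h_m\colon\R\to\R_{\ge0}$ be continuous and integrable, and let $0<b_i<1-\|h_i\|_1$ for $i=2,\dots,m$.
Define $\gamma\colon\R\to\R^m$ by
\begin{equation}\label{eq:curve}
 z_\lambda(\gamma(z))=z,\qquad F_i(\gamma_i(z))=b_i+\int_{-\infty}^zh_i\quad(i=2,\dots,m),
\end{equation}
and put $H(x)\coloneqq\sum_{i=1}^m\lambda_ih_i(z_\lambda(x))/f_i(x_i)$. Then
\[
 \int_\R\bigl(1-H(\gamma(z))\bigr)_+\frac{f_1(\gamma_1(z))}{\lambda_1}\,dz\ge1-\|h_1\|_1.
\]
\end{lemma}

\begin{proof}
For $i\ge2$, the values $F_i(\gamma_i(z))$ lie in a compact subset of $(0,1)$.
Hence $\gamma_i$ is a bounded $C^1$ function, and $\gamma_i'=h_i/f_i(\gamma_i)$.
Since $\lambda_1\gamma_1(z)=z-\sum_{i\ge2}\lambda_i\gamma_i(z)$, we have $\gamma_1(z)\to\pm\infty$ as $z\to\pm\infty$.
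The $C^1$ function
\[
 \Phi(z)\coloneqq F_1(\gamma_1(z))-\int_{-\infty}^zh_1
\]
therefore tends to $0$ at $-\infty$ and to $1-\|h_1\|_1$ at $+\infty$.
It follows that $\int_\R(\Phi')_+\ge1-\|h_1\|_1$.
Finally,
\[
 \Phi'=\frac{f_1(\gamma_1)}{\lambda_1}\Bigl(1-\sum_{i=2}^m\frac{\lambda_ih_i}{f_i(\gamma_i)}\Bigr)-h_1
 =\frac{f_1(\gamma_1)}{\lambda_1}\bigl(1-H(\gamma)\bigr).\qedhere
\]
\end{proof}

\subsection{The main theorem in dimension one}\label{subsec:translate}

\begin{proof}[Proof of the inequality \eqref{eq:exact}]
By Lemma~\ref{lem:approx}, we may take all functions continuous and positive.
Dividing $f_i$ and $g_i$ by $\|f_i\|_1$, we may assume $\|f_i\|_1=1$ and $\|g_i\|_1=a_i$.
We may also assume that every $a_i$ is less than $1$.

Apply Lemma~\ref{lem:curve} with $h_i=g_i$, so that $H=L$, and integrate over
\[
 (b_2,\dots,b_m)\in\prod_{i=2}^m(0,1-a_i).
\]
For fixed $z$, the map $(b_2,\dots,b_m)\mapsto(u_2,\dots,u_m)$ given by \eqref{eq:curve} is a translation with values in $(0,1)^{m-1}$.
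Thus \eqref{eq:coordinates} and Tonelli's theorem give
\[
 \EE(1-L)_+\ge(1-a_1)\prod_{i=2}^m(1-a_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $d=1$]
We must show that $\EE(1-L)_+\ge(1-R)_+^m$.
For $p=1$, this follows from \eqref{eq:exact} because $R=\max_ia_i$.

For $p<1$, Lemmas~\ref{lem:approx} and~\ref{lem:normal} allow us to replace $L$ by $RL^*$.
Monotonicity in the power gives
\[
 RL^*(y)\le\sum_{i=1}^m\lambda_i^*\frac{Rg_i^*(z_{\lambda^*}(y))}{f_i^*(y_i)}.
\]
It remains to apply \eqref{eq:exact} to the inputs $f_i^*$ and the outputs $Rg_i^*$, whose mass ratios all equal $R$.
\end{proof}

\subsection{Estimates for higher moments}\label{subsec:moments}

The first estimate holds for every power and will be used for $p=1$.

\begin{lemma}\label{lem:critical}
Let $-\infty\le p\le1$ and $k\ge1$. Every family on $\R$ satisfies
\[
 \EE(1-L)_+^k\ge2^{-(k+m-1)}(1-R)_+^{k+m-1}.
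\]
\end{lemma}

\begin{proof}
Assume $\eps\coloneqq1-R>0$ and put $t\coloneqq1-\eps/2$.
Where $L<t$, we have both $1-L\ge\eps/2$ and $1-L\ge1-L/t$.
Hence
\[
 (1-L)_+^k\ge(\eps/2)^{k-1}(1-L/t)_+.
\]
Since $1-R/t\ge\eps/2$, the one-dimensional case of Theorem~\ref{thm:main} gives the assertion.
\end{proof}

Below the endpoint, the term $m-1$ in the exponent can be halved.
This is the key estimate of the paper.

\begin{lemma}\label{lem:subcritical}
Let $-\infty\le p<1$, and let $k\ge m$ be real.
There is $c=c(m,k,p)>0$ such that, for every weight and every family on $\R$,
\[
 \EE(1-L)_+^k\ge c\,(1-R)_+^{k+(m-1)/2}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}, we may take all functions continuous and positive, and we may assume $R<1$.
Set
\[
 \eps\coloneqq\min\Bigl\{1-R,\frac12\Bigr\},\qquad q\coloneqq\max\Bigl\{p,\frac12\Bigr\}.
\]
Then $\eps\ge(1-R)/2$, $R\le1-\eps$, and $p\le q<1$.
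By Lemma~\ref{lem:normal} and monotonicity in the power, it suffices to prove the following claim.
For any weight $\lambda$ and any continuous positive probability densities $f_i,g_i$, the function
\[
 \Lambda(x)\coloneqq(1-\eps)M_q^\lambda\left(\frac{g_1(z_\lambda(x))}{f_1(x_1)},\dots,\frac{g_m(z_\lambda(x))}{f_m(x_m)}\right)
\]
satisfies
\begin{equation}\label{eq:goal}
 \EE(1-\Lambda)_+^k\ge c(m,k,q)\,\eps^{k+(m-1)/2}.
\end{equation}
We relabel the indices so that $\lambda_1=\max_i\lambda_i$.

\smallskip\noindent
\emph{Step 1: the curves.}
Put
\[
 Q\coloneqq\frac q{1-q}\ge1,\qquad \eta\coloneqq\frac1{2Q}\le\frac12,\qquad \sigma\coloneqq\sqrt{\frac{\eps}{24}},
\]
and
\[
 \bar g\coloneqq\sum_{i=1}^m\lambda_ig_i,\qquad v(z)\coloneqq\int_{-\infty}^z\bar g\in(0,1).
\]
We use the function $w(v)\coloneqq(v(1-v))^{2/3}$, which vanishes at $v=0$ and $v=1$.
On $(0,1)$ it satisfies
\begin{equation}\label{eq:w}
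 0<w\le\frac12,\qquad (w')^2\le\frac1w,\qquad
 \int_0^1\frac{dv}{w(v)}\le2\int_0^{1/2}\Bigl(\frac v2\Bigr)^{-2/3}dv\le8.
\end{equation}
For $\tau=(\tau_2,\dots,\tau_m)\in T\coloneqq[0,\sigma/m]^{m-1}$, define $\tau_1\coloneqq-\lambda_1^{-1}\sum_{i\ge2}\lambda_i\tau_i$.
Then $\sum_{i=1}^m\lambda_i\tau_i=0$, and $|\tau_i|\le\sigma$ for all $i$.
For $i=1,\dots,m$, let
\begin{align*}
 \varphi_i(v)&\coloneqq1+\tau_iw'(v)+\frac{3\sigma^2}{w(v)},\\
 h_i(z)&\coloneqq(1-\eps)\bigl\{(1-\eta)g_i(z)+\eta\,\bar g(z)\,\varphi_i(v(z))\bigr\}.
\end{align*}
We abbreviate $y\coloneqq\sigma^2/w$ and $A\coloneqq1+3y$.
By \eqref{eq:w},
\begin{equation}\label{eq:phi}
 |\tau_iw'|\le\sqrt y\le\frac A2,\qquad \varphi_i=A+\tau_iw'\ge\frac A2.
\end{equation}
Thus $h_i$ is continuous and positive.
Since $dv=\bar g\,dz$ and $\int_0^1w'=0$, we have
\begin{equation}\label{eq:mass}
 \|h_i\|_1=(1-\eps)\Bigl(1+3\eta\sigma^2\int_0^1\frac{dv}w\Bigr)\le1-\eps+12\sigma^2=1-12\sigma^2.
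\end{equation}
We can therefore apply Lemma~\ref{lem:curve} with $b_i\coloneqq\sigma^2(1+\tau_i)\in[\sigma^2,2\sigma^2]$ for $i\ge2$.
Denoting the resulting curve and function by $\gamma^\tau$ and $H^\tau$, we obtain
\begin{equation}\label{eq:each curve}
 \int_\R\bigl(1-H^\tau(\gamma^\tau(z))\bigr)_+\frac{f_1(\gamma_1^\tau(z))}{\lambda_1}\,dz\ge12\sigma^2\qquad(\tau\in T).
\end{equation}

For $i\ge2$, the coordinate $u_i$ of $\gamma^\tau(z)$ is the sum of a function of $z$ alone and
\[
 \tau_i\bigl\{\sigma^2+(1-\eps)\eta\,w(v(z))\bigr\}.
\]
For fixed $z$, the map $\tau\mapsto(u_2,\dots,u_m)$ is thus affine and injective.
As $\eps\le1/2$, its Jacobian $J(z)$ satisfies
\begin{equation}\label{eq:Jacobian}
 J(z)\ge\Bigl(\frac\eta2\Bigr)^{m-1}\bigl(w(v(z))+\sigma^2\bigr)^{m-1}.
\end{equation}

\smallskip\noindent
\emph{Step 2: comparison of $\Lambda$ with $H^\tau$.}
Fix $x\in\R^m$ and $\tau\in T$.
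In this step $g_i,\bar g,h_i$ are evaluated at $z=z_\lambda(x)$, and $w,y,A,\varphi_i$ at $v(z)$.
We have the identity
\[
 \frac1{\varphi_i}=\frac1A-\frac{\tau_iw'}{A^2}+\frac{(\tau_iw')^2}{A^2\varphi_i}.
\]
The middle term has $\lambda$-average zero.
By \eqref{eq:phi} and $A\ge1$,
\begin{equation}\label{eq:harmonic}
 \sum_{i=1}^m\frac{\lambda_i}{\varphi_i}\le\frac1A+\frac{2y}{A^2}=\frac{1+5y}{(1+3y)^2}\le\frac1{1+y}.
\end{equation}
The inequality of arithmetic and geometric means gives $h_i\ge(1-\eps)g_i^{1-\eta}(\bar g\varphi_i)^\eta$.
Using $\eta Q=1/2$, the Cauchy--Schwarz inequality, and \eqref{eq:harmonic}, we get
\begin{align*}
 \sum_{i=1}^m\lambda_i\Bigl(\frac{(1-\eps)g_i}{h_i}\Bigr)^Q
 &\le\sum_{i=1}^m\lambda_i\Bigl(\frac{g_i}{\bar g\varphi_i}\Bigr)^{1/2}\\
 &\le\Bigl(\sum_{i=1}^m\frac{\lambda_ig_i}{\bar g}\Bigr)^{1/2}\Bigl(\sum_{i=1}^m\frac{\lambda_i}{\varphi_i}\Bigr)^{1/2}
 \le(1+y)^{-1/2}.
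\end{align*}
Now \eqref{eq:Holder}, with $r_i=h_i/f_i(x_i)$ and $r_i'=(1-\eps)g_i/h_i$, yields
\[
 \Lambda(x)\le(1+y)^{-\eta}H^\tau(x).
\]
Suppose that $H^\tau(x)<1$.
Then $1-\Lambda(x)\ge1-H^\tau(x)$.
By Bernoulli's inequality, we also have
\[
 1-\Lambda(x)\ge1-\Bigl(1-\frac y{1+y}\Bigr)^{\eta}\ge\frac{\eta y}{1+y}=\frac{\eta\sigma^2}{w+\sigma^2}.
\]
We use the first bound for one factor of $(1-\Lambda)^k$ and the second for the remaining power $k-1$.
Since $w+\sigma^2\le1$ and $k\ge m$, this gives
\begin{equation}\label{eq:pointwise}
 (1-\Lambda(x))_+^k\,(w+\sigma^2)^{m-1}\ge(\eta\sigma^2)^{k-1}\bigl(1-H^\tau(x)\bigr)_+.
\end{equation}
The inequality \eqref{eq:pointwise} is trivial when $H^\tau(x)\ge1$.

\smallskip\noindent
\emph{Step 3: integration over the curves.}
By \eqref{eq:coordinates} and Tonelli's theorem,
\[
 \EE(1-\Lambda)_+^k\ge\int_T\int_\R\bigl(1-\Lambda(\gamma^\tau(z))\bigr)_+^k\,J(z)\,\frac{f_1(\gamma_1^\tau(z))}{\lambda_1}\,dz\,d\tau.
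\]
Applying \eqref{eq:Jacobian}, \eqref{eq:pointwise}, and \eqref{eq:each curve} in this order, we find
\[
 \EE(1-\Lambda)_+^k\ge\Bigl(\frac\sigma m\Bigr)^{m-1}\Bigl(\frac\eta2\Bigr)^{m-1}(\eta\sigma^2)^{k-1}\cdot12\sigma^2.
\]
The right-hand side is $\sigma^{2k+m-1}$ times a positive constant depending only on $m,k,q$.
Since $\sigma^2=\eps/24$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proof of the main theorem in higher dimensions}\label{sec:high}

We follow the slicing scheme of \cite[Section 5]{Sat26}, with a conditional expectation in place of the essential infimum on each slice.
The estimate on the slices produces a power of $(1-\widetilde L)_+$, where $\widetilde L$ belongs to a one-dimensional family.
The moment estimates of Section~\ref{subsec:moments} then apply.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take $t=1$ and use induction on $d$.
The case $d=1$ was proved in Section~\ref{subsec:translate}.
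Let $d\ge2$, write $x_i=(\xi_i,\zeta_i)\in\R^{d-1}\times\R$, and define the slice integrals
\[
 \widetilde f_i(s)\coloneqq\int_{\R^{d-1}}f_i(\xi,s)\,d\xi,\qquad
 \widetilde g_i(s)\coloneqq\int_{\R^{d-1}}g_i(\xi,s)\,d\xi.
\]
We set them equal to $0$ on the null sets where the slices are not integrable.
By Fubini's theorem, they form a family on $\R$ with the same mass ratios $a_i$.
Let $\widetilde\PP$ and $\widetilde\EE$ be the probability and expectation of this family, and put
\[
 q\coloneqq Q_{d-1}(p),\qquad
 \widetilde L(\zeta)\coloneqq M_q^\lambda\left(\frac{\widetilde g_1(z_\lambda(\zeta))}{\widetilde f_1(\zeta_1)},\dots,\frac{\widetilde g_m(z_\lambda(\zeta))}{\widetilde f_m(\zeta_m)}\right).
\]

Under $\PP$, the vector $\zeta=(\zeta_1,\dots,\zeta_m)$ has law $\widetilde\PP$.
Given $\zeta$, the $\xi_i$ are independent with densities $f_i(\cdot,\zeta_i)/\widetilde f_i(\zeta_i)$.
Preimages of null sets under $z_\lambda$ are null.
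Hence, for $\widetilde\PP$-almost every $\zeta$, the inputs $f_i(\cdot,\zeta_i)$ and the outputs $g_i(\cdot,z_\lambda(\zeta))$ form a family on $\R^{d-1}$.
The quantity $R$ of this family is $\widetilde L(\zeta)$.

Since $p\le1/d<1/(d-1)$, the exponent in dimension $d-1$ is
\[
 k\coloneqq\kappa(m,d-1,p)=1+\frac{(m-1)d}2\ge m.
\]
We apply the induction hypothesis conditionally on $\zeta$ and integrate. This gives
\begin{equation}\label{eq:slice}
 \EE(1-L)_+\ge c(m,d-1,p)\,\widetilde\EE(1-\widetilde L)_+^k.
\end{equation}
By Lemma~\ref{lem:compose}, we have $q\le1$ and $M_{Q_1(q)}^\lambda(a_1,\dots,a_m)=R$.

If $p<1/d$, then $q<1$.
Lemma~\ref{lem:subcritical} bounds the right-hand side of \eqref{eq:slice} from below by a positive multiple of $(1-R)_+^{k+(m-1)/2}$.
If $p=1/d$, then Lemma~\ref{lem:critical} bounds it from below by a positive multiple of $(1-R)_+^{k+m-1}$.
In both cases the exponent is $\kappa(m,d,p)$, and the constant depends only on $m,d,p$.
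\end{proof}

\section{Examples and optimality of the main theorem}\label{sec:examples}

Sections~\ref{subsec:balls} and~\ref{subsec:cone} prove Theorem~\ref{thm:optimal} in the two cases of \eqref{eq:kappa}.
Section~\ref{subsec:constants} completes the proof of Theorem~\ref{thm:exact} and derives Corollary~\ref{cor:quantile}.

\subsection{Optimality of the exponent below the endpoint and on the line}\label{subsec:balls}

Both constructions for Theorem~\ref{thm:optimal} use the following elementary estimate.

\begin{lemma}\label{lem:ball}
Let $W_1,\dots,W_m$ be independent and uniformly distributed in the unit ball of $\R^n$, $n\ge1$.
Let $\beta_1,\dots,\beta_m\ge b>0$ and $\sum_i\beta_i\le1$.
For $0<\eps<1$, the probability that $|\sum_i\beta_iW_i|>1-\eps$ is at most
\[
 C(m,n,b)\,\eps^{1+(m-1)(n+1)/2}.
\]
\end{lemma}

\begin{proof}
Put $\rho\coloneqq\eps/b$.
By enlarging the constant, we may assume $\rho<1$.
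Suppose that the event occurs, and let $e$ be the unit vector in the direction of $\sum_i\beta_iW_i$.
Then $\sum_i\beta_i(1-\langle W_i,e\rangle)<\eps$.
All terms are nonnegative, so $\langle W_i,e\rangle>1-\rho$ for every $i$.

With $e_i\coloneqq W_i/|W_i|$, it follows that $|W_i|>1-\rho$ and $|e_i-e|^2<2\rho$.
In particular, $|e_i-e_1|^2<8\rho$.
The $m$ lengths and the $m$ directions are independent.
Each condition $|W_i|>1-\rho$ has probability at most $n\rho$.
Given $e_1$, each condition $|e_i-e_1|^2<8\rho$ with $i\ge2$ has probability at most $C(n)\rho^{(n-1)/2}$.
The total exponent of $\rho$ is $m+(m-1)(n-1)/2=1+(m-1)(n+1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal} when $p<1/d$ or $d=1$]
Let $B$ be the closed unit ball of $\R^d$, and take
\begin{equation}\label{eq:ball example}
 f_i\coloneqq\chi_B,\qquad g_i\coloneqq\chi_{(1-\eps)B}.
\end{equation}
Then $R=(1-\eps)^d\le1-\eps$, and $L(x)<1$ exactly when $|z_\lambda(x)|>1-\eps$.
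Lemma~\ref{lem:ball}, with $n=d$ and $\beta=\lambda$, gives $\PP(L<1)\le C\eps^\kappa$.
\end{proof}

\subsection{Optimality of the exponent at the endpoint}\label{subsec:cone}

At $p=1/d$ there is an extremal function whose mass is spread over about $1/\eps$ dyadic scales.
We choose its support to be slightly more curved than a cone, and we remove a thin boundary layer from the output.
The point $z_\lambda(x)$ can reach this layer only if all the $x_i$ lie at comparable scales.
This requirement contributes a factor $\eps^{m-1}$ to the probability.

\begin{proof}[Proof of Theorem~\ref{thm:optimal} when $p=1/d$ and $d\ge2$]
Put $n\coloneqq d-1$, $\ell\coloneqq\min_i\lambda_i$, and $\nu\coloneqq16\eps/\ell^3$.
We take $\eps$ so small that $\nu\le1/2$.
For $(\xi,s)\in\R^n\times\R$, define
\[
 f(\xi,s)\coloneqq
 \begin{cases}
  s^{-d}&\text{if $s\ge1$ and $|\xi|\le s^{1-\nu}$},\\
  0&\text{otherwise},
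 \end{cases}
 \qquad
 g(\xi,s)\coloneqq f\Bigl(\frac\xi{1-\eps},s\Bigr).
\]
Let $f_i\coloneqq f$ and $g_i\coloneqq g$.
The slice integral of $f$ at height $s\ge1$ is a constant multiple of $s^{-1-n\nu}$.
Hence $f$ is integrable, and $R=(1-\eps)^n\le1-\eps$.

Under $\PP$ we can write $x_i=(\zeta_i^{1-\nu}W_i,\zeta_i)$, where all the $W_i$ and $\zeta_i$ are independent.
Each $W_i$ is uniform in the unit ball of $\R^n$, and each $\log\zeta_i$ is exponentially distributed with rate $n\nu$.
Set
\[
 \bar\zeta\coloneqq\sum_{i=1}^m\lambda_i\zeta_i\ge1,\qquad y_i\coloneqq\frac{\zeta_i}{\bar\zeta},\qquad \beta_i\coloneqq\lambda_iy_i^{1-\nu}.
\]
If $g(z_\lambda(x))>0$, then $L(x)^{1/d}=\sum_i\lambda_iy_i=1$.
Otherwise $L(x)=0$.
Therefore
\begin{equation}\label{eq:violation}
 L(x)<1\quad\Longleftrightarrow\quad\Bigl|\sum_{i=1}^m\beta_iW_i\Bigr|>1-\eps.
\end{equation}

All $y_i$ belong to $(0,1/\ell]$.
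On this interval, the second derivative of $y\mapsto y^{1-\nu}$ is at most $-\nu\ell^2/2$.
Taylor's formula at $y=1$ and the identity $\sum_i\lambda_i(y_i-1)=0$ give
\[
 \sum_{i=1}^m\beta_i\le1-\frac{\nu\ell^2}4\sum_{i=1}^m\lambda_i(y_i-1)^2\le1-4\eps\max_i(y_i-1)^2.
\]
The event \eqref{eq:violation} requires $\sum_i\beta_i>1-\eps$.
It is therefore contained in the event
\[
 E\coloneqq\{|y_i-1|<1/2\text{ for all }i\},
\]
which depends only on $\zeta_1,\dots,\zeta_m$.

On $E$ we have $|\log\zeta_i-\log\zeta_1|<\log3$.
Since the density of $\log\zeta_i$ is at most $n\nu$,
\[
 \PP(E)\le(2n\nu\log3)^{m-1}\le C\eps^{m-1}.
\]
On $E$ we also have $\beta_i\ge\ell/2$ and $\sum_i\beta_i\le1$.
Applying Lemma~\ref{lem:ball} conditionally on $\zeta_1,\dots,\zeta_m$, we conclude that
\[
 \PP(L<1)\le C'\eps^{m-1}\cdot\eps^{1+(m-1)d/2}=C'\eps^{\kappa},
\]
where $C$ and $C'$ depend only on $m,d,\lambda$.
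\end{proof}

\subsection{Exact constants on the line and the quantile inequality}\label{subsec:constants}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:exact}]
The inequality \eqref{eq:exact} was proved in Section~\ref{subsec:translate}.
Fix $a_1,\dots,a_m\ge0$.
For $N>1$, let $\psi$ be the probability density equal to $1/(s\log N)$ for $s\in[1,N]$ and to $0$ elsewhere.
Put
\[
 f_i\coloneqq(1-a_i)_+\,\chi_{[-1,0]}+\min\{a_i,1\}\,\psi,\qquad g_i\coloneqq a_i\psi.
\]
Then $\|f_i\|_1=1$ and $\|g_i\|_1=a_i$.

Let $x\in S$ and $z\coloneqq z_\lambda(x)$.
Each $x_i$ lies in $[-1,0]\cup[1,N]$, so $z\le N$.
If $z\ge1$, then
\[
 L(x)\ge\sum_{i\colon x_i\ge1}\frac{\lambda_ix_i}z\ge1.
\]
Thus $L(x)<1$ forces $z<1$, and hence $\lambda_ix_i<2$ for every $i$.
It follows that
\[
 \PP(L<1)\le\prod_{i=1}^m\Bigl((1-a_i)_++\frac{\log(2/\lambda_i)}{\log N}\Bigr).
\]
The right-hand side tends to $\prod_i(1-a_i)_+$ as $N\to\infty$.
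\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quantile}]
Let $c$ be the constant of Theorem~\ref{thm:main}, and let $0<\delta<\min\{c,1\}$.
If $t>0$ and $\PP(L<t)\le\delta$, then $1-R/t\le(\delta/c)^{1/\kappa}$.
Hence
\begin{equation}\label{eq:upper}
 C_\delta\le\frac1{1-(\delta/c)^{1/\kappa}}.
\end{equation}
Conversely, a family with $0<R\le1-\eps$ and $\PP(L<1)\le\delta$ has $K_\delta\ge1$.
Such a family shows that
\begin{equation}\label{eq:lower}
 C_\delta\ge\frac1{1-\eps}.
\end{equation}
For small $\delta$, Theorem~\ref{thm:optimal} provides one with $\eps=(\delta/C)^{1/\kappa}$.
This proves (1).

Now let $d=1$, so that \eqref{eq:upper} holds with $c=1$ and $\kappa=m$.
If $p=1$, then Theorem~\ref{thm:exact} with $a_i=1-\eps$ gives \eqref{eq:lower} for every $0<\eps<\delta^{1/m}$.
If $\lambda=(1/2,1/2)$, we use the family \eqref{eq:ball example}.
Here $z_\lambda(x)$ has density $(1-|z|)_+$, so $\PP(L<1)=\eps^2$, and \eqref{eq:lower} holds with $\eps=\delta^{1/2}$.
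This proves (2).
\end{proof}

\section{Radial functions at the endpoint}\label{sec:radial}

Finally, we show that radially nonincreasing functions do not detect the jump of $\kappa$ at $p=1/d$.
The proof applies Theorem~\ref{thm:exact} to the lengths $|x_i|$.

\begin{proposition}\label{prop:radial}
Let $d\ge2$ and $p=1/d$.
Suppose that all $f_i$ and $g_i$ are radial, and that each $g_i(z)$ is nonincreasing in $|z|$.
Then, with a constant $c(m,d)>0$,
\[
 \PP(L<1)\ge c(m,d)\,(1-R)_+^{1+(m-1)(d+1)/2}.
\]
\end{proposition}

\begin{proof}
Here $R=\max_ia_i$.
Assume $\eps\coloneqq1-R>0$ and put $\theta\coloneqq(1-\eps/2)^{1/d}$, so that $1-\theta\ge\eps/(2d)$.
Fix a unit vector $e$.
For $\rho>0$, set
\[
 \widehat f_i(\rho)\coloneqq\rho^{d-1}f_i(\rho e),\qquad \widehat g_i(\rho)\coloneqq\rho^{d-1}g_i(\theta\rho e),
\]
and extend these functions by $0$ to $\R$.
Their mass ratios are $a_i\theta^{-d}\le1-\eps/2$.

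Write $x_i=\rho_ie_i$ with $\rho_i=|x_i|$, and put $\bar\rho\coloneqq\sum_i\lambda_i\rho_i$.
Under $\PP$, all lengths and directions are independent.
Each $\rho_i$ has density proportional to $\widehat f_i$, and each $e_i$ is uniform on the sphere.
By \eqref{eq:exact}, the event
\[
 \sum_{i=1}^m\lambda_i\frac{\widehat g_i(\bar\rho)}{\widehat f_i(\rho_i)}<1
\]
has probability at least $(\eps/2)^m$.
The event that $\langle e_i,e_1\rangle\ge\theta$ for all $i$ is independent of it and has probability at least $c(m,d)\eps^{(m-1)(d-1)/2}$.

Suppose that both events occur.
Then $|z_\lambda(x)|\ge\langle z_\lambda(x),e_1\rangle\ge\theta\bar\rho$.
The monotonicity of $g_i$ and the H\"older inequality give
\[
 L(x)^{1/d}\le\sum_{i=1}^m\lambda_i\left(\frac{\widehat g_i(\bar\rho)}{\widehat f_i(\rho_i)}\right)^{1/d}\Bigl(\frac{\rho_i}{\bar\rho}\Bigr)^{1-1/d}
 \le\left(\sum_{i=1}^m\lambda_i\frac{\widehat g_i(\bar\rho)}{\widehat f_i(\rho_i)}\right)^{1/d}<1.
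\]
Multiplying the two probabilities proves the assertion.
\end{proof}

Symmetric decreasing rearrangement preserves $R$.
By Proposition~\ref{prop:radial}, rearranging the functions of Section~\ref{subsec:cone} increases $\PP(L<1)$ by a factor of at least a constant times $\eps^{-(m-1)/2}$.
Thus, for $p=1/d$ and $d\ge2$, the reduction to balls that is valid for sets has no analogue for functions, even up to a constant factor.

\end{document}
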